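\documentclass[11pt,reqno]{amsart}
\usepackage{mathtools,amsfonts,amssymb,amsthm}
\usepackage{enumerate,url}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\let\O\undefined
\DeclareMathOperator{\O}{O}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\disc}{disc}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\bw}{{\bar\omega}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bs}{\mathbf{s}}
\renewcommand{\algorithmicrequire}{\textbf{Input}:}
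\renewcommand{\algorithmicensure}{\textbf{Output}:}

\begin{document}
\title{subquadratic linear algebra for matrices of bounded skew-sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A matrix is $t$-skew-sparse if it represents a map $\sum_{i=1}^t a_i\sigma^{e_i}$ on a cyclic extension $L/K$ of degree $n$, where $a_i\in L$ and $\sigma$ generates the Galois group. For every fixed $t\ge 3$ and arbitrary exponents $e_i$, we give Monte Carlo algorithms which take the $a_i$ and $e_i$ as input and compute the determinant, the rank, the minimal polynomial and a solution of a linear system with complexity $\O(n^{2-1/(2t^2)})$. This counts arithmetic operations in $\mathbb{Q}$ when $L$ is a cyclotomic field of prime conductor, and bit operations when $L=\mathbb{F}_{q^n}$ with $q$ fixed. It breaks the quadratic bound of Wiedemann's method for these matrices. If the exponents are bounded, we also compute the characteristic polynomial deterministically with complexity $n^{3/2+o(1)}$. The same algorithm finds the characteristic polynomial of Frobenius of any Drinfeld $\mathbb{F}_q[T]$-module of fixed rank over $\mathbb{F}_{q^n}$ by $(n^{3/2}\log q+n\log^2 q)^{1+o(1)}$ bit operations.
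\end{abstract}

\maketitle

\section{introduction}
Linear systems, determinants, ranks and minimal polynomials are the main customers of fast matrix multiplication. For a general $n\times n$ matrix they cost $n^{\omega+o(1)}$ operations, where the exponent $\omega$ is now known to be at most $9/4$ \cite{OpenAI26,ABZ26}. If the matrix can be applied to a vector in almost linear time, Wiedemann's method \cite{Wie86} with preconditioning \cite{EK97,CEKSTV02} lowers the cost to $n^{2+o(1)}$. The classical ways of going below $n^2$ need more structure, such as a small displacement rank \cite{Pan01} or a graph with small separators \cite{LRT79,AY13}.

Huang, Ye and Gao \cite{HYG22} introduced a different kind of structure. If $L/K$ is cyclic of degree $n$ and $\sigma$ generates the Galois group, then every $K$-linear map of $L$ is a polynomial in $\sigma$ with coefficients in $L$. They call its matrix \emph{skew-sparse} if this polynomial has few terms, and they accelerate the multiplication of such matrices for cyclotomic fields. Over finite fields these maps are the sparse linearized polynomials, whose multiplication is studied in \cite{GHS20}. A matrix with $t$ terms is described by $tn$ scalars. It is therefore natural to ask whether, like a Toeplitz matrix, it admits linear algebra in less time than is needed to write down its entries.

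The known tools do not answer this question. The cost of fast arithmetic for skew polynomials \cite{CL17,PW18,CY24,YCQ26} is governed by the degree, which the number of terms does not bound. A skew-sparse matrix becomes sparse in the usual sense after a change of basis over $L$, but then each scalar operation costs $n$ operations in $K$.

In this paper we give a positive answer for every fixed $t\ge3$ and all exponents (Theorem~\ref{thm:main}). Provided that the basic operations in $L$ have almost linear cost, Monte Carlo algorithms compute the determinant, the rank and the minimal polynomial, and solve linear systems, with complexity $\O(n^{2-1/(2t^2)})$. To our knowledge this is the first subquadratic bound which holds for all fixed $t$. The characteristic polynomial is obtained as well if there are at most $\lceil\sqrt n\,\rceil$ nontrivial invariant factors. The theorem also covers ordinary matrices with $t$ nonzero diagonals in arbitrary positions. In that case, a saving in the exponent that is independent of $t$ would beat Wiedemann's bound for all matrices with boundedly many nonzero entries in each row and column (Proposition~\ref{prop:universal}).

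The starting point is the sumset bound of \cite{HYG22}, by which the $k$-th power of a $t$-skew-sparse map has only $\O(k^{t-1})$ terms. We prove that such a power can be applied to a large batch of vectors for about $\sqrt k$ operations in $L$ per vector (Proposition~\ref{prop:batch}). Thus $k$ steps of a block Krylov iteration cost only $\sqrt k$. The rest is the block Wiedemann method \cite{Cop94,Vil97}, with baby steps and giant steps as in Kaltofen and Villard \cite{KV04}. To separate the vectors of a batch we use progression-free sets, a device familiar from \cite{CW90}. An amortized bound on the bilinear complexity of skew polynomial products appears in \cite[Proposition~16]{CY24}. It needs $\Omega(n)$ simultaneous instances, which is more than we can afford.

Before the main theorem, we treat skew polynomials of bounded degree. Here a simpler, deterministic algorithm gives the whole characteristic polynomial with complexity $n^{3/2+o(1)}$ (Theorem~\ref{thm:lowdegree}). It also solves the point counting problem for Drinfeld modules over $\mathbb{F}_{q^n}$. For fixed rank and fixed $q$, the best previous bounds we know are $n^{2+o(1)}$ by Caruso and Leudi\`ere \cite{CLe23} and $n^{2+o(1)}/\sqrt m$ by Musleh and Schost \cite{MS23}, where $m\le n$ is the degree of the characteristic of the module. We obtain the exponent $3/2$ for every $m$. For linearized polynomials of bounded degree with coefficients in a fixed subfield, an almost linear algorithm is given in \cite{BMZ25}.

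%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{preliminaries}
This section fixes the model of computation and collects what we need on skew polynomials, rectangular matrix multiplication and block Krylov sequences. The notation $\O^\sim$ hides logarithmic factors, and $[m]\coloneqq\{0,\dots,m-1\}$. Implied constants may depend on the parameters declared fixed, on $\epsilon>0$ and on the characteristic of $K$.

\subsection{cyclic Galois algebras}\label{subsec:model}
Let $K$ be a field with algebraic closure $\overline K$. A \emph{cyclic Galois algebra} of degree $n$ is a commutative $K$-algebra $L$ with a $K$-automorphism $\sigma$, such that $L\otimes_K\overline K\simeq\overline K^{\,n}$ and $\sigma$ becomes the cyclic shift. Cyclic field extensions are examples, and the notion is stable under extension of $K$.

Elements of $L$ are stored by their coordinates in a fixed basis. An \emph{operation in $L$} is one of the following: an addition, a multiplication, a multiplication by a scalar, an application of a power $\sigma^e$, or the computation of the row vector of the linear form $w\mapsto\Tr(uw)$ for a given $u\in L$. If $L$ is a field, we also allow inversions and zero tests. The \emph{cost} of an algorithm is
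\[
(\text{number of operations in }K)+n\cdot(\text{number of operations in }L).
\]
In each of the following cases, the cost bounds the actual complexity up to a factor $n^{o(1)}$.
\begin{enumerate}[(a)]
\item\label{ex:cyclotomic} $K=\mathbb{Q}$ and $L=\mathbb{Q}(\beta)$, where $\beta$ is a primitive $p$-th root of unity and $p=n+1$ is prime. This is the setting of \cite{HYG22}. Each $\sigma^e$ permutes the powers of $\beta$, and the trace form has a Hankel matrix in the power basis. Hence an operation in $L$ takes $\O^\sim(n)$ arithmetic operations in $\mathbb{Q}$.
\item\label{ex:finite} $K=\mathbb{F}_q$ with $q$ fixed, $L=\mathbb{F}_{q^n}$ is given by an irreducible polynomial, and $\sigma(a)=a^q$. Here we count bit operations. Even for varying $q$, an operation in $L$ takes $(n\log q)^{1+o(1)}$ bit operations after a precomputation of $(n\log^2q)^{1+o(1)}$, by fast modular composition \cite{KU11}.
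\item\label{ex:split} $L=K^n$ and $\sigma$ is the cyclic shift. An operation in $L$ takes $\O(n)$ operations in $K$.
\end{enumerate}

\subsection{skew polynomials}
The ring $L[x;\sigma]$ consists of the polynomials over $L$, multiplied according to $xa=\sigma(a)x$. Substituting $\sigma$ for $x$ gives an isomorphism \cite[Lemma~1.4]{CL17}
\begin{equation}\label{eq:iso}
L[x;\sigma]/(x^n-1)\simeq\End_K(L).
\end{equation}
A map $f\in\End_K(L)$, or its matrix, is \emph{$t$-skew-sparse} if $f=\sum_{i=1}^ta_i\sigma^{e_i}$ with $a_i\in L$ and $e_i\in[n]$. Such a map is always given by the $a_i$ and $e_i$. In case \eqref{ex:split} these are the matrices supported on $t$ cyclic diagonals. The adjoint of $f$ for the nondegenerate form $\Tr(uw)$ is
\[
f^*=\sum_{i=1}^t\sigma^{-e_i}(a_i)\,\sigma^{-e_i}.
\]

\begin{defn}
A map $g\in\End_K(L)$ is given in \emph{shape $(d,m)$} if it is written as
\begin{equation}\label{eq:shape}
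g=\sum_{\bs\in[m]^d}a_{\bs}\,\sigma^{e_0+\be\cdot\bs},\qquad a_\bs\in L,\quad e_0\in\mathbb{Z},\quad \be\in\mathbb{Z}^d.
\end{equation}
The exponents need not be distinct modulo $n$.
\end{defn}

\begin{lemma}\label{lem:shape}
Let $t$ and $d$ be fixed.
\begin{enumerate}[(i)]
\item If $f$ is $t$-skew-sparse and $c,c'\in L$, then $f$, $cf$ and $cf^*c'f$ can be written in shape $(t-1,3)$ by $\O(1)$ operations in $L$.
\item If $g$ is given in shape $(d,3)$, then $g^k$ can be written in shape $(d,3k)$ by $\O(k^{d+1})$ operations in $L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $\be=(e_1-e_t,\dots,e_{t-1}-e_t)$. Each $e_i$ equals $e_t+\be\cdot\bs$ for some $\bs\in\{0,1\}^{t-1}$. Hence each $e_j-e_i$ equals $\be\cdot\bs$ for some $\bs\in\{-1,0,1\}^{t-1}$. A translation of the range of $\bs$ is absorbed by $e_0$, which proves (i). For (ii), multiply by $g$ repeatedly and add the indices $\bs$ in $\mathbb{Z}^d$. Each of the $k-1$ products has $\O(k^d)$ pairs of terms.
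\end{proof}

\subsection{rectangular matrix multiplication}
Let $\omega(\alpha_1,\alpha_2,\alpha_3)$ be the exponent of multiplying an $n^{\alpha_1}\times n^{\alpha_2}$ matrix by an $n^{\alpha_2}\times n^{\alpha_3}$ matrix over $K$. The underlying algorithms are bilinear, so they also multiply matrices over $L$. The next bound extends the result of OpenAI \cite{OpenAI26}. It is due to Uzna\'nski \cite{Uzn26}, and we use the version for arbitrary fields.

\begin{lemma}\cite[Theorem~1.2]{ABZ26}\label{lem:rect}
Over every field, and for all $\alpha_1,\alpha_2,\alpha_3>0$,
\[
\omega(\alpha_1,\alpha_2,\alpha_3)\le\frac{(\alpha_1\alpha_2+\alpha_2\alpha_3+\alpha_3\alpha_1)^2}{4\alpha_1\alpha_2\alpha_3}
=\alpha_1+\alpha_2+\frac{\bigl(\alpha_3(\alpha_1+\alpha_2)-\alpha_1\alpha_2\bigr)^2}{4\alpha_1\alpha_2\alpha_3}.
\]
\end{lemma}
In particular $\omega\le 9/4$. We fix a number $\bw$ with $\omega<\bw\le7/3$.

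\subsection{block Krylov sequences}
The following lemma summarizes the block Wiedemann method \cite{Cop94,Vil97,KV04}. We include a proof because we need it for matrices with arbitrary invariant factors. It uses two facts about polynomial matrices of size $\O(b)$ and degree $\O(\ell)$. First, a minimal approximant basis of order $\O(\ell)$ can be computed by $\O^\sim(b^\bw\ell)$ operations \cite{GJV03}. Second, for a nonsingular matrix, the Smith form and the solution of a linear system with constant right-hand side can be computed within the same bound by Las Vegas algorithms \cite{Sto03}, if $K$ has sufficiently many elements. For large $n$, the assumption $|K|\ge n^4$ suffices below.

\begin{lemma}\label{lem:wiedemann}
Assume $|K|\ge n^4$. Let $A\in K^{n\times n}$ have invariant factors $s_1,\dots,s_n$ with $s_{i+1}\mid s_i$. Let $1\le b\le n$ and $\ell=\lceil n/b\rceil$. There is a nonzero polynomial $\Delta$ of degree at most $2n$ in the entries of $U\in K^{b\times n}$ and $V\in K^{n\times b}$ with the following property. If $\Delta(U,V)\ne0$, then from the matrices $H_j=UA^jV$, $j\in[2\ell]$, one can compute by an expected number of $\O^\sim(b^{\bw-1}n)$ operations:
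\begin{enumerate}[(i)]
\item the polynomials $s_1,\dots,s_b$;
\item for a given $h\in K[T]$ of degree at most $n$, vectors $P_0,\dots,P_{\ell-1}\in K^b$ such that $h(A)v_1=\sum_{j}A^jVP_j$, where $v_1$ is the first column of $V$.
\end{enumerate}
\end{lemma}
\begin{proof}
Regard $K^n$ as a $K[T]$-module through $A$. It has a direct summand $M\simeq\bigoplus_{i\le b}K[T]/(s_i)$. Put $\nu=\dim M$.

We first show that $M$ has $b$ generators whose images under $1,A,\dots,A^{\ell-1}$ span it. The argument goes back to Rosenbrock \cite{Ros70}. Write $M\simeq K[T]^b/RK[T]^b$, where $R$ is column reduced with column degrees $d_1,\dots,d_b$ of sum $\nu$. After a constant row transformation, the matrix of leading coefficients of the columns is the identity. Suppose that two degrees differ by at least $2$, say $d_1\ge d_2+2$. Add $T$ times the second row to the first. Then subtract from the first column the scalar multiple of $T^{d_1-d_2-1}$ times the second column which cancels its term of degree $d_1$. The new matrix presents $M$ and has column degrees at most $d_1-1,d_2+1,d_3,\dots,d_b$. It is column reduced, since its determinant has not changed. Repeating this step, we reach $d_i\le\ell$ for all $i$. Every vector is then congruent modulo the columns of $R$ to one of degree less than $\ell$, as claimed.

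Apply this to $M$ to choose $V$, and to the dual of $M$ to choose $U$, extending linear forms by zero on a complementary submodule. Then the block Hankel matrix $\mathcal H=(H_{i+j})_{i,j\in[\ell]}$ has rank $\nu$. Let $\Delta$ be a $\nu\times\nu$ minor of $\mathcal H$ which is nonzero for this choice.

Now let $U,V$ be arbitrary with $\Delta(U,V)\neq0$, and let $M'$ be the submodule generated by the columns of $V$. It has at most $b$ nontrivial invariant factors, and they divide $s_1,\dots,s_b$ respectively. Also $\dim M'\ge\rank\mathcal H\ge\nu$. It follows that $M'\simeq M$, that the columns of $V,\dots,A^{\ell-1}V$ span $M'$, and that $w\mapsto(UA^iw)_{i\in[\ell]}$ is injective on $M'$. Consequently the module of relations
\[
\mathcal R\coloneqq\Bigl\{P=\sum_jP_jT^j\in K[T]^b:\ \sum_jA^jVP_j=0\Bigr\}
\]
is generated in degree at most $\ell$. Moreover, a vector $P$ of degree at most $\ell$ lies in $\mathcal R$ if and only if $\sum_jH_{i+j}P_j=0$ for all $i\in[\ell]$. Equivalently,
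\[
\Bigl(\sum_{j<2\ell}H_jT^{2\ell-j}\Bigr)P\equiv Q\pmod{T^{2\ell+1}}\quad\text{for some }Q\text{ of degree at most }\ell.
\]
In a minimal approximant basis for this congruence, the columns of degree at most $\ell$ generate all such pairs $(P,Q)$. Each such pair satisfies $Q=-(\sum_{j\ge2\ell}H_jT^{2\ell-j})P$. Hence the $P$-parts of these columns are linearly independent, and they form a basis $R$ of $\mathcal R$. Since $K[T]^b/\mathcal R\simeq M$, the Smith form of $R$ gives (i).

For (ii), let $\mathbf u$ be the first unit vector. Compute $y=s_1R^{-1}\mathbf u$, which is a polynomial vector of degree $\O(n)$, and divide $hy=s_1z+y'$ with $\deg y'<\deg s_1$. Then
\[
P\coloneqq Ry'/s_1=h\mathbf u-Rz
\]
has degree less than $\ell$ and is congruent to $h\mathbf u$ modulo $\mathcal R$, as required. To compute $Ry'$, cut $y'$ into $b$ pieces of degree less than $\ell$ and perform one product of $b\times b$ polynomial matrices.
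\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{deterministic characteristic polynomial in low degree}
In this section $L=K(\theta)$ is a cyclic field extension of degree $n\ge2$, given in the power basis of $\theta$. Let $f=\sum_{i=0}^ra_ix^i\in L[x;\sigma]$ have degree $r\ge1$, and let $\chi_f\in K[T]$ be the characteristic polynomial of its image under \eqref{eq:iso}.

\subsection{relation between skew polynomials and transfer matrices}
Make $\mathbb M\coloneqq L[x;\sigma]$ an $L[T]$-module by letting $L$ act on the left and $T$ act as right multiplication by $f$. Over a finite field this is the Anderson motive used in \cite{CLe23}. Since $x^jf^l$ has degree $j+rl$, the module $\mathbb M$ is free with basis $1,x,\dots,x^{r-1}$.

Let $C_k\in L[T]^{r\times r}$ be the matrix whose rows are the coordinates of $x^k,\dots,x^{k+r-1}$. Its entries have degree at most $k/r+1$. The matrix $C_1$ is a companion matrix with last row $a_r^{-1}(T-a_0,-a_1,\dots,-a_{r-1})$. Let $\sigma$ act on $L[T]$ coefficientwise. Left multiplication by $x^k$ is $\sigma^k$-semilinear, so
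\begin{equation}\label{eq:cocycle}
C_{k+l}=\sigma^k(C_l)\,C_k.
\end{equation}
We define $P_f(T,Z)\coloneqq\det(ZI_r-C_n)$. The following properties are standard.

\begin{lemma}\label{lem:transfer}
We have $P_f\in K[T,Z]$ and $\deg_TP_f\le n$. Moreover, $P_f(T,1)$ is a nonzero scalar multiple of $\chi_f$.
\end{lemma}
\begin{proof}
By \eqref{eq:cocycle}, $\sigma(C_n)C_1=C_{n+1}=C_1C_n$. Since $\det C_1\neq0$, the polynomial $P_f$ is fixed by $\sigma$. The variable $T$ occurs in only one entry of $C_1$, so all minors of $C_1$ have degree at most $1$. By the Cauchy--Binet formula, all minors of $C_n$ have degree at most $n$.

The matrix $I_r-C_n$ presents the $L[T]$-module $\mathbb M/(x^n-1)$. By \eqref{eq:iso} this module is $\End_K(L)=L\otimes_KL^\vee$, on which $T$ acts through the transpose of $f$ on the dual space $L^\vee$. The determinant of a square presentation matrix is, up to a unit, the characteristic polynomial of $T$ on the module. Here that polynomial is $\chi_f$.
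\end{proof}

\subsection{characteristic polynomial via transfer matrices}
Writing down $C_n$ takes on the order of $n^2$ elements of $K$. By Lemma~\ref{lem:transfer}, however, $P_f$ is determined by its values at $T=\theta$ and $T=0$. We compute these values by baby steps and giant steps. For Drinfeld modules this procedure is used in \cite{DNS21,MS23} at the point $T=a_0$, with higher precision when $a_0$ does not generate $L$. Our observation is that any generator of $L$ can serve as the evaluation point.

\begin{algorithm}[!ht]
\caption{characteristic polynomial in low degree}\label{alg:lowdegree}
\begin{algorithmic}[1]
\Require $f\in L[x;\sigma]$ of degree $r$.
\Ensure $P_f$ and $\chi_f$.
\State set $k=\min\{n,\lceil r^{(\bw-1)/2}n^{1/2}\rceil\}$ and write $n=Jk+l$ with $0\le l<k$.
\State\label{low:baby} compute $C_k$ and $C_l$.
\For{$\xi\in\{0,\theta\}$}
\State\label{low:eval} compute $G_j=\sigma^{jk}\bigl(C_k(\sigma^{-jk}\xi)\bigr)$ for $j\in[J]$, and $G_J=\sigma^{Jk}\bigl(C_l(\sigma^{-Jk}\xi)\bigr)$.
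\State\label{low:giant} compute $P_f(\xi,Z)=\det(ZI_r-G_J\cdots G_1G_0)$.
\EndFor
\State\label{low:recover} recover $P_f$ from these two values, and obtain $\chi_f$ by making $P_f(T,1)$ monic.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:lowdegree}
Let $L/K$ be a cyclic field extension of degree $n\ge 2$ given in a power basis, and let $f\in L[x;\sigma]$ have degree $r\ge1$. Algorithm~\ref{alg:lowdegree} computes $P_f$ and $\chi_f$ deterministically at cost $\O^\sim(r^{(\bw+1)/2}n^{3/2}+r^\bw n)$.
\end{theorem}
\begin{proof}
For $j<J$, the matrix $G_j$ is the value of $\sigma^{jk}(C_k)$ at $T=\xi$, and $G_J$ is the value of $\sigma^{Jk}(C_l)$. Thus $G_J\cdots G_0=C_n(\xi)$ by \eqref{eq:cocycle}. Let $c\in K[T]$ be a coefficient of $P_f$ with respect to $Z$, and let $\mu$ be the minimal polynomial of $\theta$. The coordinates of $c(\theta)$ are the coefficients of $\bar c=c\bmod\mu$. Since $\deg c\le n$, we have $c=\bar c+\lambda\mu$ with $\lambda=(c(0)-\bar c(0))/\mu(0)$. This proves correctness, and Step~\ref{low:recover} takes $\O(rn)$ operations in $K$.

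We now count operations in $L$. The first row of $C_{2j}$ is obtained by applying $\sigma^j$ to the first row of $C_j$ and multiplying by $C_j$. This involves $r^2$ products of polynomials of degree $\O(j/r+1)$, so it takes $\O^\sim(r(j+r))$ operations. The coordinates of $x^{i+1}$ are obtained from those of $x^i$ by applying $\sigma$ and multiplying by the companion matrix $C_1$, which takes $\O(i+r)$ operations. This gives the remaining rows of $C_{2j}$ and those of $C_{2j+1}$. By the binary method, Step~\ref{low:baby} takes $\O^\sim(r(k+r))$ operations.

Step~\ref{low:eval} takes $\O^\sim(rk+r^2J)$ operations by fast multipoint evaluation over $L$ \cite{GG13}. Step~\ref{low:giant} takes $\O^\sim(r^\bw J)$ operations \cite{KG85}. The total is $\O^\sim(rk+r^\bw n/k)$, which is $\O^\sim(r^{(\bw+1)/2}n^{1/2}+r^\bw)$ by the choice of $k$.
\end{proof}

\begin{corollary}\label{cor:drinfeld}
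Let $r$ be fixed, and let $\mathbb{F}_{q^n}$ be given by an irreducible polynomial over $\mathbb{F}_q$. For every Drinfeld $\mathbb{F}_q[T]$-module $\phi$ of rank $r$ over $\mathbb{F}_{q^n}$, the characteristic polynomial of its Frobenius endomorphism can be computed deterministically by $(n^{3/2}\log q+n\log^2q)^{1+o(1)}$ bit operations.
\end{corollary}
\begin{proof}
The module is given by a skew polynomial $f=\phi_T$ of degree $r$, and its Frobenius endomorphism is $x^n$. The characteristic polynomial of an endomorphism equals that of its action on the motive $\mathbb M$ \cite{CLe23}, which for $x^n$ is $P_f$. Apply Theorem~\ref{thm:lowdegree} with the bounds in case \eqref{ex:finite}. As $r$ is fixed, classical matrix multiplication suffices, so the bound is uniform in $q$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{randomized linear algebra for skew-sparse matrices}
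If the exponents of a skew-sparse map are spread over $[n]$, its transfer matrices are too large for Algorithm~\ref{alg:lowdegree} to be useful. We now use the slow growth of its powers instead. Throughout this section, $L$ is any cyclic Galois algebra of degree $n$ and $d\ge2$ is fixed.

\subsection{simultaneous evaluation}
Let $g$ be given in shape $(d,m)$ as in \eqref{eq:shape}, and put $N=m^d$. We want to apply $g$ to many elements of $L$. By first applying $\sigma^{e_0}$ to each of them, we may assume $e_0=0$. We abbreviate $\sigma_\bs\coloneqq\sigma^{\be\cdot\bs}$.

The $N$ conjugates $\sigma_\bi(g(v))$, $\bi\in[m]^d$, depend only on the $2^dN$ conjugates $\sigma_\bj(v)$, $\bj\in[2m]^d$. They are therefore given by an almost square matrix over $L$, to which fast matrix multiplication applies. This alone gains nothing, because the $N$ outputs all carry the same information. We modify the matrix so that one column serves $N^{1-o(1)}$ different elements.

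By Behrend's construction \cite{Beh46}, there is an explicit set $\mathcal B$ of $N^{1-o(1)}$ integers in $[0,N/2)$ such that $\lambda+\lambda'=2\lambda''$ with $\lambda,\lambda',\lambda''\in\mathcal B$ forces $\lambda=\lambda'=\lambda''$. Put
\[
\gamma(z)\coloneqq\sum_{\lambda\in\mathcal B}z^\lambda,\qquad
\pi(\bs)\coloneqq s_1+s_2m+\dots+s_dm^{d-1}.
\]
The map $\pi:\mathbb{Z}^d\to\mathbb{Z}$ is additive and sends $[m]^d$ bijectively onto $[N]$. Let $\rho\in K^\times$ have multiplicative order at least $N$. We define a matrix $F$ over $L$, with rows $\bi\in[m]^d$ and columns $\bj\in[2m]^d$, by
\begin{equation}\label{eq:F}
F_{\bi,\bj}\coloneqq
\begin{cases}
\gamma\bigl(\rho^{\pi(2\bi-\bj)}\bigr)\,\sigma_\bi(a_{\bj-\bi}), & \text{if }\bj-\bi\in[m]^d,\\
0, & \text{otherwise}.
\end{cases}
\end{equation}

\begin{lemma}\label{lem:packing}
Given $v_\lambda\in L$ for $\lambda\in\mathcal B$, define a column vector $y$ by
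\begin{equation}\label{eq:y}
y_\bj\coloneqq\sigma_\bj\Bigl(\sum_{\lambda\in\mathcal B}\rho^{\lambda\pi(\bj)}v_\lambda\Bigr),\qquad\bj\in[2m]^d.
\end{equation}
There is a polynomial $W\in L[z]$ of degree less than $N$ such that
\begin{equation}\label{eq:W}
W\bigl(\rho^{\pi(\bi)}\bigr)=\sigma_{-\bi}\bigl((Fy)_\bi\bigr),\qquad\bi\in[m]^d,
\end{equation}
and the coefficient of $z^{2\lambda}$ in $W$ is $g(v_\lambda)$ for every $\lambda\in\mathcal B$.
\end{lemma}
\begin{proof}
Substitute $\bj=\bi+\bs$. Since $\sigma$ fixes $\rho$, we obtain
\[
\sigma_{-\bi}\bigl((Fy)_\bi\bigr)=\sum_{\bs\in[m]^d}\ \sum_{\lambda,\lambda'\in\mathcal B}\rho^{\lambda'(\pi(\bi)-\pi(\bs))}\,\rho^{\lambda(\pi(\bi)+\pi(\bs))}\,a_\bs\,\sigma_\bs(v_\lambda).
\]
Hence \eqref{eq:W} holds for
\[
W(z)\coloneqq\sum_{\lambda,\lambda'\in\mathcal B}z^{\lambda+\lambda'}\sum_{\bs\in[m]^d}\rho^{(\lambda-\lambda')\pi(\bs)}\,a_\bs\,\sigma_\bs(v_\lambda),
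\]
which has degree less than $N$. By the choice of $\mathcal B$, only the pair $(\lambda,\lambda)$ contributes to $z^{2\lambda}$. Its contribution is $\sum_\bs a_\bs\sigma_\bs(v_\lambda)=g(v_\lambda)$.
\end{proof}

\begin{algorithm}[!ht]
\caption{simultaneous evaluation}\label{alg:batch}
\begin{algorithmic}[1]
\Require $g$ in shape $(d,m)$, a list of elements of $L$, and $\rho\in K^\times$ of order at least $N=m^d$.
\Ensure the images of these elements under $g$.
\State\label{batch:F} form the matrix $F$ by \eqref{eq:F}.
\State\label{batch:pack} split the list into groups of size $|\mathcal B|$, padding the last one with zeros, and form the matrix $Y$ with one column \eqref{eq:y} for each group.
\State\label{batch:mult} compute $FY$.
\State\label{batch:unpack} for each column, interpolate $W$ from \eqref{eq:W} and return its coefficients of $z^{2\lambda}$, $\lambda\in\mathcal B$.
\end{algorithmic}
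\end{algorithm}

\begin{proposition}\label{prop:batch}
For every $\epsilon>0$, Algorithm~\ref{alg:batch} applies $g$ to $\lceil N^{1+d/2}\rceil$ elements by $\O(N^{1+d/2+\epsilon}\sqrt m)$ operations in $L$ and $K$.
\end{proposition}
\begin{proof}
The interpolation points $1,\rho,\dots,\rho^{N-1}$ are distinct elements of $K$, so the output is correct by Lemma~\ref{lem:packing}.

Step~\ref{batch:F} needs only $\O(N)$ different values of $\gamma$ and takes $\O(N^2)$ operations. This is within the bound because $d\ge2$. The matrix $Y$ has $N^{d/2+o(1)}$ columns. For each of them, Steps~\ref{batch:pack} and \ref{batch:unpack} consist of $\O(N)$ automorphisms, one multipoint evaluation and one interpolation at $\O(N)$ points of $K$. These take $\O^\sim(N)$ operations \cite{GG13}. Finally, Lemma~\ref{lem:rect} gives
\[
\omega\Bigl(1,1,\frac d2\Bigr)\le1+\frac d2+\frac1{2d}.
\]
Since $N^{1/(2d)}=\sqrt m$, Step~\ref{batch:mult} has the stated complexity.
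\end{proof}

\subsection{computing the block Krylov sequence}
We choose the parameters
\begin{equation}\label{eq:parameters}
\kappa=\frac1{d(d+2)}\le\frac18,\qquad k=\lceil n^\kappa\rceil,\qquad b=\lceil\sqrt n\,\rceil,\qquad\ell=\lceil n/b\rceil,\qquad J=\lceil2\ell/k\rceil.
\end{equation}
Let $g$ be given in shape $(d,3)$ and let $A$ be its matrix. Given $u_1,\dots,u_b,v_1,\dots,v_b\in L$, let $U$ be the matrix whose rows are the linear forms $w\mapsto\Tr(u_\alpha w)$, and let $V$ be the matrix whose columns are the $v_\alpha$.

\begin{algorithm}[!ht]
\caption{block Krylov sequence}\label{alg:krylov}
\begin{algorithmic}[1]
\Require $g$ in shape $(d,3)$, the elements $u_\alpha,v_\alpha$, and $\rho\in K^\times$ of order at least $(3k)^d$.
\Ensure $UA^jV$ for $j\in[2\ell]$.
\State\label{kry:power} write $g^k$ in shape $(d,3k)$.
\State\label{kry:giant} compute $A^{kj}V$ for $j\in[J]$, applying $g^k$ to $b$ columns at a time by Algorithm~\ref{alg:batch}.
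\State\label{kry:baby} compute $UA^i$ for $i\in[k]$, whose rows are the forms $w\mapsto\Tr\bigl((g^*)^i(u_\alpha)\,w\bigr)$.
\State\label{kry:mult} compute the following product and return its blocks $UA^{i+kj}V$ with $i+kj<2\ell$:
\[
\begin{bmatrix}U\\UA\\\vdots\\UA^{k-1}\end{bmatrix}
\begin{bmatrix}V&A^kV&\cdots&A^{k(J-1)}V\end{bmatrix}.
\]
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:krylov}
For every $\epsilon>0$, Algorithm~\ref{alg:krylov} computes $UA^jV$ for all $j\in[2\ell]$ at cost $\O(n^{2-\kappa/2+\epsilon})$.
\end{proposition}
\begin{proof}
The output is correct because $kJ\ge2\ell$.

By Lemma~\ref{lem:shape}, Step~\ref{kry:power} takes $\O(k^{d+1})=\O(n^{3/8})$ operations in $L$. Step~\ref{kry:baby} takes $\O(kb)=\O(n^{5/8})$ operations in $L$. In Step~\ref{kry:giant} we have $m=3k$, and
\[
N^{1+d/2}=(3k)^{d(d+2)/2}
\]
lies between $\sqrt n$ and $\O(\sqrt n)$. By Proposition~\ref{prop:batch}, one application of $g^k$ to $b$ columns takes $\O(n^{1/2+\kappa/2+\epsilon})$ operations. There are $\O(n^{1/2-\kappa})$ applications, so this step takes $\O(n^{1-\kappa/2+\epsilon})$ operations in $L$ and $K$.

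Step~\ref{kry:mult} multiplies an $\O(n^{1/2+\kappa})\times n$ matrix by an $n\times\O(n^{1-\kappa})$ matrix over $K$. The bound in Lemma~\ref{lem:rect} is symmetric in its arguments. Taking $(\alpha_1,\alpha_2,\alpha_3)=(1,1-\kappa,\frac12+\kappa)$ and using $\kappa\le1/8$, we find that the exponent of this product is at most
\[
2-\kappa+\frac{(\frac52\kappa-\kappa^2)^2}{2(1-\kappa)(1+2\kappa)}\le2-\kappa+\frac{25}{8}\kappa^2<2-\frac\kappa2.\qedhere
\]
\end{proof}

\subsection{preconditioning}
The determinant and the rank can be read from a minimal polynomial after preconditioning. The diagonal preconditioners of \cite{EK97,CEKSTV02} suit our purpose. Indeed, multiplication by an element of $L$ becomes diagonal over $\overline K$, and it preserves the shape. We recall their properties with short proofs.

\begin{lemma}\label{lem:precondition}
Let $f\in\End_K(L)$ have rank $r$. Each of the following statements holds whenever a certain nonzero polynomial over $\overline K$, of degree at most $2n^2$ in the coordinates of $c,c'\in L$, does not vanish.
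\begin{enumerate}[(i)]
\item\label{pre:rank} The map $g=cf^*c'f$ has the same kernel as $f$. Its minimal polynomial is $h$ or $Th$, where $\deg h=r$ and $h(0)\ne0$.
\item\label{pre:det} If $r=n$, then $c$ is invertible and the minimal polynomial of $cf$ has degree $n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Identify $L\otimes_K\overline K$ with $\overline K^{\,n}$. Then $f$ and $f^*$ become a matrix $A$ and its transpose. The elements $c,c'$ become diagonal matrices $D,D'$, whose entries are independent linear forms in the coordinates of $c,c'$. It thus suffices to find suitable polynomials in the entries of $D$ and $D'$.

\eqref{pre:rank} We may assume $r\ge1$. The characteristic polynomial of $DA^\tp D'A$ has the form $T^{n-r}h$, and $h(0)\disc(h)$ is a polynomial of degree at most $2r^2$ in $D,D'$. Where it does not vanish, $g$ has $r$ distinct nonzero eigenvalues and rank at most $r$. Then $g$ is diagonalizable of rank $r$, and the statement follows.

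To see that this polynomial is nonzero, renumber the coordinates so that the first $r$ columns of $A$ are independent. By the Cauchy--Binet formula, we can choose $D'$ so that the leading principal minors of $A^\tp D'A$ of orders $1,\dots,r$ are nonzero. Take $D=\diag(\xi,\xi^2,\dots,\xi^r,0,\dots,0)$ for an indeterminate $\xi$. For $j\le r$, the sum of the principal $j\times j$ minors of $DA^\tp D'A$ has $\xi$-adic valuation exactly $j(j+1)/2$. By the Newton polygon, the roots of $h$ have valuations $1,\dots,r$. Hence they are distinct and nonzero.

\eqref{pre:det} As a polynomial in the entries of a diagonal matrix $E$, the determinant $\det(E-A)$ has degree one in each variable, so it is squarefree. The set $\mathcal Z$ of those $E$ for which $E-A$ has corank at least $2$ lies in the singular locus of this reduced hypersurface. Thus $\dim\mathcal Z\le n-2$, and the scalar multiples of points of $\mathcal Z$ form a set of dimension at most $n-1$. Choose an invertible $D$ with $D^{-1}$ outside this set. Every eigenvalue $\lambda$ of $DA$ is nonzero, and $\lambda I-DA=D(\lambda D^{-1}-A)$ has corank $1$. Therefore $DA$ has a cyclic vector $v$. With this $v$ fixed,
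\[
\det D\cdot\det\begin{bmatrix}v&DAv&\cdots&(DA)^{n-1}v\end{bmatrix}
\]
is the required polynomial in $D$.
\end{proof}

\subsection{Monte Carlo linear algebra via skew polynomials}
We can now prove the main result. The algorithms use field operations, zero tests and uniformly random elements of a finite set.

\begin{theorem}\label{thm:main}
Fix $t\ge3$ and $\epsilon>0$. Let $(L,\sigma)$ be a cyclic Galois algebra of degree $n$ over a field $K$, and let $f=\sum_{i=1}^ta_i\sigma^{e_i}$ be given by the $a_i$ and $e_i$. Each of the following can be done by a Monte Carlo algorithm with error probability $\O(1/n)$ and cost
\[
\O\Bigl(n^{2-\frac1{2(t^2-1)}+\epsilon}\Bigr).
\]
\begin{enumerate}[(i)]
\item\label{main:inv} Compute the $\lceil\sqrt n\,\rceil$ largest invariant factors of $f$, and in particular its minimal polynomial.
\item\label{main:poly} Given $w\in L$ and $h\in K[T]$ of degree at most $n$, compute $h(f)(w)$.
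\item\label{main:det} Compute the rank and the determinant of $f$.
\item\label{main:solve} Given $w\in L$, find $v\in L$ with $f(v)=w$, or report that there is none.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $n$ is large and that $|K|\ge n^4$. Otherwise we pass to an extension $K'$ of degree $\O(\log n)$, which multiplies the cost by a logarithmic power. This changes none of the outputs in \eqref{main:inv}--\eqref{main:det}. A solution over $K'$ in \eqref{main:solve} gives one over $K$ by a $K$-linear projection $K'\to K$ fixing $1$.

Fix $\Omega\subseteq K$ of size $n^4$. A random element of $L$ is one with independent uniform coordinates in $\Omega$. By the Schwartz--Zippel lemma, a nonzero polynomial of degree $\O(n^2)$ vanishes at a random point with probability $\O(n^{-2})$. We use a bounded number of such conditions. The Las Vegas subroutines are stopped after $\O(\log n)$ attempts, which adds $\O(1/n)$ to the error probability.

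Put $d=t-1$, so that $\kappa=1/(t^2-1)$ in \eqref{eq:parameters}. We first prove \eqref{main:inv} and \eqref{main:poly} for every map $g$ given in shape $(d,3)$. By Lemma~\ref{lem:shape} this includes $f$.

Choose $\rho\in\Omega$ and $u_\alpha,v_\alpha\in L$ at random. Since $(3k)^d=\O(n^{1/4})$, only $\O(\sqrt n)$ values of $\rho$ are zero or have order less than $(3k)^d$. The trace form is nondegenerate, so $U$ depends on the $u_\alpha$ through an invertible linear map. Hence the polynomial $\Delta$ of Lemma~\ref{lem:wiedemann} is nonzero as a polynomial in the coordinates of the $u_\alpha$ and $v_\alpha$. We run Algorithm~\ref{alg:krylov} and then apply Lemma~\ref{lem:wiedemann}. The first has the stated cost by Proposition~\ref{prop:krylov}, and the second costs $\O^\sim(b^{\bw-1}n)=\O^\sim(n^{5/3})$. This proves \eqref{main:inv}.

Lemma~\ref{lem:wiedemann} also provides an expression $h(g)(v_1)=\sum_{j<\ell}g^j(VP_j)$. All vectors $VP_j$ are obtained from one matrix product, of exponent $\omega(1,\frac12,\frac12)\le25/16$. Horner's rule then evaluates the sum by $\O(\ell)=\O(\sqrt n)$ operations in $L$. To treat a given $w$, choose a random $v\in L$, run the procedure with $v_1=w+v$ and with $v_1=v$, and subtract the results. A translate of $\Delta$ is again a nonzero polynomial, so the error bound is unchanged. This proves \eqref{main:poly}.

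Next choose $c,c'\in L$ at random and put $g=cf^*c'f$, which has shape $(d,3)$ by Lemma~\ref{lem:shape}. We compute its minimal polynomial and obtain the polynomial $h$ of Lemma~\ref{lem:precondition}\eqref{pre:rank}. Then $\rank f=\deg h$. If the rank is less than $n$, the determinant is zero. Otherwise we compute the minimal polynomial $\mu$ of $cf$, and Lemma~\ref{lem:precondition}\eqref{pre:det} gives
\[
\det f=\frac{(-1)^n\mu(0)}{c\,\sigma(c)\cdots\sigma^{n-1}(c)}.
\]
The denominator lies in $K^\times$ and is found by $\O(\log n)$ operations in $L$ by doubling. This proves \eqref{main:det}.

For \eqref{main:solve}, keep $g$ and $h$, put $h_1=(1-h/h(0))/T$, and compute
\[
v=h_1(g)\bigl(cf^*(c'w)\bigr)
\]
by \eqref{main:poly}. If $w=f(v_0)$ for some $v_0$, then
\[
v=h_1(g)\,g(v_0)=v_0-h(g)(v_0)/h(0).
\]
Since $g\,h(g)=0$, the last term lies in $\ker g=\ker f$, and so $f(v)=w$. We therefore return $v$ if $f(v)=w$, and otherwise report that there is no solution.
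\end{proof}

Since $1/(2(t^2-1))>1/(2t^2)$, the factor $n^\epsilon$ and the overhead of the operations in $L$ can be absorbed in the three cases of Subsection~\ref{subsec:model}.

\begin{corollary}\label{cor:main}
For fixed $t\ge3$, the tasks in Theorem~\ref{thm:main} have Monte Carlo complexity $\O(n^{2-1/(2t^2)})$, measured in:
\begin{enumerate}[(a)]
\item arithmetic operations in $\mathbb{Q}$, for $t$-skew-sparse rational matrices of size $n=p-1$;
\item bit operations, for linearized polynomials $\sum_{i=1}^ta_iX^{q^{e_i}}$ acting on $\mathbb{F}_{q^n}$, with $q$ fixed;
\item arithmetic operations in $K$, for $n\times n$ matrices over any field $K$ which are supported on $t$ cyclic diagonals.
\end{enumerate}
\end{corollary}

\subsection{dependence on the sparsity}
The saving in Theorem~\ref{thm:main} tends to zero as $t$ grows. The following routing argument shows that, in case \eqref{ex:split}, a saving independent of $t$ would extend to sparse matrices with no further structure.

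\begin{proposition}\label{prop:universal}
Let $0<\eta<1$. Suppose that for every fixed $t$, the determinant of an $n\times n$ matrix over $K$ supported on $t$ cyclic diagonals can be computed by $\O(n^{2-\eta})$ operations in $K$. Then for every fixed $\delta\ge1$, the determinant of any $N\times N$ matrix $M$ with at most $\delta$ nonzero entries in each row and column can be computed by $\O(N^{2-\eta/2})$ operations in $K$.
\end{proposition}
\begin{proof}
Fix $d\ge4/\eta$. After padding $M$ with an identity block, we may assume $N=m^d$, and we identify $[N]$ with the grid $[m]^d$ through $\pi$. By K\H{o}nig's edge colouring theorem, $M=\sum_{j=1}^\delta D_j\Pi_j$ with diagonal matrices $D_j$ and permutation matrices $\Pi_j$. Every permutation of the grid is a product of $s=(2d-1)m$ rounds of disjoint swaps of neighbours \cite{ACG94}. Thus $\Pi_j=R_{j,s}\cdots R_{j,1}$, where each $R_{j,i}$ is supported on the diagonals with offsets $0,\pm1,\pm m,\dots,\pm m^{d-1}$.

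Consider the linear map on vectors $y_0,y_{j,i}\in K^N$, for $1\le j\le\delta$ and $1\le i\le s$, whose components are
\[
\sum_{j}D_jy_{j,s}\quad\text{in position }0,\qquad
y_{j,i}-R_{j,i}y_{j,i-1}\quad\text{in position }(j,i),
\]
where $y_{j,0}$ means $y_0$. Order the positions $(j,i)$ lexicographically. The part of the matrix indexed by them is unit triangular, and its Schur complement is $M$. So the matrix has determinant $\det M$. It has size $\O(N^{1+1/d})$ and at most $2\delta+2$ nonzero block diagonals, hence at most $(2\delta+2)(2d+1)$ nonzero diagonals. The claim follows from $(1+1/d)(2-\eta)\le2-\eta/2$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
When arithmetic in $L$ has almost linear cost, matrices of bounded skew-sparsity admit subquadratic Monte Carlo algorithms for the determinant, the rank, the minimal polynomial and linear systems, whatever their exponents are. The reason is that their powers stay skew-sparse and can be applied cheaply to many vectors at once. For bounded degree, a deterministic algorithm computes the characteristic polynomial with exponent $3/2$, and it counts points on every Drinfeld module of fixed rank over a finite field.

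Two questions remain. For arbitrary exponents, Theorem~\ref{thm:main} determines the characteristic polynomial only if there are at most $\lceil\sqrt n\,\rceil$ nontrivial invariant factors, and we do not know how to remove this restriction. We also do not know whether the saving in the exponent can be raised from the order of $1/t^2$ to the order of $1/t$.

\end{document}
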